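# Reconstructing $q$ Faults of a Minimum Phase Linear System With a Bank of Dithered Sliding Mode Observers Takes Exactly $q+1$ Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many switching elements a bank of sliding mode observers needs. A bank may contain any finite number of linear time-invariant filters, constant-gain relays or unit vectors with linear switching functions, and a preassigned dither. Its estimates are linear in its state and in the measured output. They must converge from a given ball of plant and observer initial states. For a linear plant $(A,D,C)$ with $q$ independent faults and stable invariant zeros, it is proved that reconstructing all faults with a given derivative bound takes exactly $q+1$ relays, whatever the order and relative degree of the plant. Estimating the state under bounded faults takes exactly $k+1$ relays if $k=q-\operatorname{rank}(CD)$ is positive, and none otherwise. Under the classical condition $\operatorname{rank}(CD)=q$, the optimal fault estimator needs no dither and converges globally. In general, the dither used has unbounded frequency.

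## I. Introduction

A sliding mode observer (SMO) rejects an unknown input by a discontinuous injection [1], [2]. The classical design requires stable invariant zeros and the matching condition $\operatorname{rank}(CD)=q$. The fault is read from the equivalent injection, which in practice is approximated by a filter or a boundary layer [3]. Under the same two conditions, a linear observer can also estimate the state [4].

Shakarami, Esfandiari, Suratgar, and Talebi [5] proposed to speed up fault reconstruction by combining a bank of SMOs. All members of their bank share one injection. Consequently, for fixed weights the combined estimate obeys the equation of a single SMO, and the matching condition is still assumed. This suggests measuring a bank by its number of switching elements rather than by its number of members. The question is then how many of these elements exact reconstruction requires.

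In the existing designs, this number grows with the relative degree. Cascaded SMOs pass an equivalent injection from each stage to the next [6]. Higher-order SMOs [7], [8] rest on Levant's differentiators [9], which use $r$ nonlinear terms for each signal of relative degree $r$. Differentiators with optimal worst-case accuracy have recently been obtained for every order [10], but that work concerns accuracy rather than the number of nonlinear elements. On the negative side, Hautus's theorem [4] decides when no nonlinear element is needed, and Anosov's theorem [11] shows that a single relay loop of relative degree above two is unstable. Neither gives the count for a general bank.

The contributions of this paper are as follows.

I) It is proved that $k+1$ dithered relays differentiate $k$ signals to any order, with exponentially vanishing error, given bounds on the highest derivative and on the initial errors.

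II) For first derivatives, an explicit design with $k+1$ relays is given that needs no dither and converges globally in finite time.

III) It is proved that $k$ relays cannot reject all bounded faults in $k$ unmatched directions, for any time-invariant linear part and any dither, if convergence from a ball of initial states is required.

IV) The least size of a bank is thereby determined for every plant with stable invariant zeros, for both state estimation and fault reconstruction.

The construction borrows three known ideas: linearization of a relay by dither [12], [13], generalized hold functions [14], and the classical parametric pumping of an oscillator. They are combined so that one extra relay serves all channels and all derivative orders, although a dithered relay supplies a gain of one sign only.

Section II states the problem and two auxiliary lemmas. Section III presents the observers, the lower bound, and the main theorem. Section IV applies the results to the example of [5], and Section V concludes the paper.

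## II. Sliding Mode Observers

The plant is
$$\dot x=Ax+Bu+D\xi,\qquad y=Cx,\tag{1}$$
where $x\in\mathbb R^n$, $y\in\mathbb R^p$, the input $u$ is known and locally bounded, and $\xi\in\mathbb R^q$ is the fault. The matrix $D$ has rank $q\ge1$. An *invariant zero* is a number $s$ at which $\begin{bmatrix}sI-A&D\\C&0\end{bmatrix}$ has rank less than $n+q$. Put
$$k=q-\operatorname{rank}(CD).$$
If there are finitely many invariant zeros, the smallest singular value of $C(i\omega I-A)^{-1}D$ is of exact order $\omega^{-r}$ as $\omega\to\infty$, for an integer $r\ge1$. This integer is called the *relative degree*. Note that $r=1$ if and only if $k=0$.

The Euclidean norm is $|\cdot|$, and $\|\cdot\|_\infty$ is the supremum over time and components. The set $\operatorname{Sign}(\sigma)$ is $\{\sigma/|\sigma|\}$ for $\sigma\ne0$, and the closed unit ball for $\sigma=0$. The letter $c$ denotes constants that may change from line to line.

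**Definition 1.** A *bank of size $N$* is a finite-dimensional system with constant matrices,
$$\begin{aligned}\dot z&=Fz+Gy+G_uu+G_n\nu,\qquad \nu^l\in\operatorname{Sign}(\sigma^l),\\ \sigma&=Pz+Qy+d(t)\in\mathbb R^N,\end{aligned}\tag{2}$$
where $\sigma^l$ and $\nu^l$ are the blocks of a fixed partition of $\sigma$ and $\nu$. The *dither* $d$ is a measurable function of time, fixed in advance. The estimates $\hat x$ and $\hat\xi$ are constant linear functions of $(z,y)$.

A scalar block is a relay, and a unit vector in $\mathbb R^j$ counts as $j$ relays. With fixed weights, the bank of [5] has size $p$, regardless of its number of members. The estimates may not use $\nu$ directly, so the equivalent injection is not assumed to be available. Solutions are absolutely continuous and satisfy (2) almost everywhere. They exist for all $t\ge0$ [15], but need not be unique.

**Definition 2.** Fix $R,\bar\xi>0$.

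- $N_x$ is the least size of a bank such that $\hat x-x\to0$ for every measurable fault with $|\xi|\le\bar\xi$ and every solution with $|x(0)|,|z(0)|\le R$.
- $N_\xi$ is the least size of a bank such that $\hat\xi-\xi\to0$ for every Lipschitz fault with $|\dot\xi|\le\bar\xi$ and every solution with $|x(0)|,|\xi(0)|,|z(0)|\le R$.

Two lemmas are needed. The first is the Smith form over the stable rational functions, with the stability boundary shifted by $\lambda$.

**Lemma 1** ([16]). Let $\mu>\lambda>0$, and let $\mathcal R$ be the ring of proper real rational functions with all poles in $\operatorname{Re}s<-\lambda$. Let $T\in\mathcal R^{p\times q}$ have rank $q$ at every finite $s$ with $\operatorname{Re}s\ge-\lambda$. Then there are matrices $U_1,U_2$, invertible over $\mathcal R$, and integers $r_i\ge0$ such that
$$U_1T=\begin{bmatrix}\operatorname{diag}\big((s+\mu)^{-r_i}\big)\,U_2\\0\end{bmatrix}.\tag{3}$$

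The second is a version of the averaging principle of [12], [13].

**Lemma 2.** On a compact time interval, consider the linear loop
$$\dot Z=\mathbf AZ+\mathbf Bv+\mathbf D\varphi,\qquad v_j=K_j(t)(\mathbf c_j^TZ+\eta_j),$$
with bounded piecewise continuous gains $K_j\ge0$. Call a solution admissible if it starts in a given compact set and has measurable inputs with $|\varphi_j|\le L$ and $|\eta_j|\le\bar\eta_j$. Suppose that $|v_j|\le\rho$ along all admissible solutions. Then, for every $\delta>0$, there are piecewise continuous $d_j$ such that every admissible solution of the relay loop
$$v_j\in\rho\operatorname{Sign}(\mathbf c_j^TZ+\eta_j+d_j)$$
is uniformly within $\delta$ of an admissible solution of the linear loop.

**Proof.** Let $\operatorname{tri}$ be a triangular wave with range $[-1,1]$, and take $d_j=\rho\operatorname{tri}(\omega t)/(K_j+1/\omega)$. Consider any sequence of admissible relay solutions with $\omega\to\infty$. Along a subsequence, the states converge uniformly to some $Z$, and $v$ and $\varphi$ converge weakly-$*$.

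The values of $\operatorname{tri}$ are uniformly distributed, and $\operatorname{Sign}$ is monotone. Hence the limit of $v_j$ lies between the two functions $\rho\operatorname{sat}\big(K_j(\mathbf c_j^TZ\pm\bar\eta_j)/\rho\big)$, where $\operatorname{sat}$ clips to $[-1,1]$. It therefore equals $\rho\operatorname{sat}\big(K_j(\mathbf c_j^TZ+\eta_j^*)/\rho\big)$ for some measurable $|\eta_j^*|\le\bar\eta_j$.

The saturated loop has unique solutions, and the linear solution with the same data never exceeds the saturation level. Thus $Z$ is an admissible linear solution. Since the sequence was arbitrary, every sufficiently large $\omega$ has the required property. $\square$

## III. The Main Results

This section first constructs differentiators of size $k+1$. It then shows that size $k$ is insufficient, and finally combines the two results for the plant (1).

### A. Structure of the Proposed Multiple Sliding Mode Observer

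In this subsection, $k\ge1$ and $r\ge2$ are arbitrary integers. Let $f_1,\dots,f_k$ be scalar signals with $f_j^{(r-1)}$ absolutely continuous and $|f_j^{(r)}|\le L$. They are measured as $f_j-\eta_j$, where $|\eta_j|\le\bar\eta$. The proposed bank consists of $k$ integrator chains and one shared double integrator:
$$\begin{aligned}\hat f_j^{(r)}&=-\rho\nu_j,&\nu_j&\in\operatorname{Sign}(\hat f_j-f_j+\eta_j+\dot w+d_j),\\ \ddot w&=-\rho(\nu_0+\nu_1+\dots+\nu_k),\quad&\nu_0&\in\operatorname{Sign}(w+d_0).\end{aligned}\tag{4}$$
The pair $(w,\dot w)$ acts as a register. The dither connects it to one chain at a time. The register reads the output error of that chain, amplifies it, and returns it as $r$ pulses that correct all states of the chain.

In view of Lemma 2, the relays are first replaced by nonnegative gains. Let $h\in(0,1]$, $\tau=t/h$, and $e_j=\hat f_j-f_j$, and define
$$X_j=\Big(\frac{e_j}{h^r},\frac{\dot e_j}{h^{r-1}},\dots,\frac{e_j^{(r-1)}}{h}\Big)^T,\qquad a=\frac w{h^2},\qquad b=\frac{\dot w}h,\qquad\varepsilon=h^{r-1}.$$
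With a prime denoting $d/d\tau$, the linear loop is
$$\begin{aligned}X_j'&=SX_j-\mathbf e_r(v_j+\varphi_j),&v_j&=\kappa_j\big(b+\varepsilon(X_{j1}+n_j)\big),\\ a'&=b,\quad b'=-v_0-\textstyle\sum_{j\ge1}v_j,\quad&v_0&=\kappa_0a.\end{aligned}\tag{5}$$
Here $S$ is the upper shift matrix, $\mathbf e_i$ is the $i$th unit vector, $\varphi_j=f_j^{(r)}$, and $n_j=\eta_j/h^r$. The unscaled gains are $K_0=\kappa_0/h^2$ and $K_j=\kappa_j/h$. Write $Z=(X_1,\dots,X_k,a,b)$.

The errors are visible only through the small factor $\varepsilon$, while the injections must stay bounded as $\varepsilon\to0$. The next lemma shows that a contraction is nevertheless possible.

**Lemma 3.** There are $c_0,\varepsilon_0>0$, depending only on $k$ and $r$, with the following property. For each $\varepsilon=2^{-m}\le\varepsilon_0$ with integer $m$, there are bounded piecewise continuous gains $\kappa_0,\dots,\kappa_k\ge0$ on an interval $[0,T_\varepsilon]$, with $1\le T_\varepsilon\le c_0$, such that all solutions of (5) satisfy
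$$|Z(\tau)|+|v(\tau)|\le c_0\big(|Z(0)|+\|\varphi\|_\infty+\|n\|_\infty\big),\tag{6}$$
$$|Z(T_\varepsilon)|\le2^{-r-1}|Z(0)|\quad\text{if }\varphi=n=0.\tag{7}$$

**Proof.** A *visit* to channel $j$ uses only $\kappa_0$ and $\kappa_j$, and has three phases. For each phase, a bound of the form (6) is established uniformly in $\varepsilon$. The limit of its transition map as $\varepsilon\to0$ is then computed for $\varphi=n=0$. Time is counted from the start of the visit, and all $o(1)$ terms are uniform over $|Z(0)|\le1$.

*Reading.* On $[0,1-\varepsilon]$, put $\varrho=1-\tau$, $\kappa_0=9/\varrho^2$, and $\kappa_j=5/\varrho$. In the variables $\zeta=(a/\varrho^2,\,b/\varrho)^T$ and $\theta=-\ln\varrho$,
$$\frac{d\zeta}{d\theta}=M\zeta-\frac{5\varepsilon}{\varrho}(X_{j1}+n_j)\begin{bmatrix}0\\1\end{bmatrix},\qquad M=\begin{bmatrix}2&1\\-9&-4\end{bmatrix}.\tag{8}$$
Moreover, $v_0=9\zeta_1$ and $v_j=5\zeta_2+5(\varepsilon/\varrho)(X_{j1}+n_j)$. Both eigenvalues of $M$ equal $-1$, and $\varepsilon/\varrho\le1$. Therefore
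$$|\zeta(\tau)|+|v(\tau)|\le c\Big(|\zeta(0)|+\sup_{[0,\tau]}|X_j|+\|n\|_\infty\Big).$$
Gronwall's inequality for $X_j$ now gives a bound of the form (6) for $Z$, $v$, and $\zeta$.

Let $\varphi=n=0$ and $\chi=X_{j1}(1-\varepsilon)$. At the end of the phase,
$$\zeta=e^{M\ln(1/\varepsilon)}\zeta(0)-5\int_0^{\ln(1/\varepsilon)}e^{(M-I)\theta}\begin{bmatrix}0\\1\end{bmatrix}X_{j1}(1-\varepsilon e^\theta)\,d\theta.$$
Since $X_{j1}'=X_{j2}$ is uniformly bounded, dominated convergence gives
$$\zeta=\chi\zeta_*+o(1),\qquad\zeta_*=-5(I-M)^{-1}\begin{bmatrix}0\\1\end{bmatrix}=\frac54\begin{bmatrix}-1\\1\end{bmatrix}.\tag{9}$$
The forcing in (8) tends to zero uniformly on each $[0,\tau_1]$ with $\tau_1<1$. Hence $v_j$ converges boundedly to a function that depends linearly on $(a(0),b(0))$ alone. The chain $X_j$ thus ends at $e^SX_j(0)+o(1)$, plus a fixed linear function of $(a(0),b(0))$.

*Amplification.* Put $\kappa_j=0$. For constant $\kappa_0=\Omega^2$, the vector $(\Omega a,b)$ rotates with angular speed $\Omega$. First take $\Omega=1/\varepsilon$, so that this vector initially equals $\varepsilon\zeta$, where $\zeta$ now denotes the final value from the reading phase. Apply the rotation that carries $\zeta_*$ to $(0,(-1)^m|\zeta_*|)$. It lasts at most $2\pi\varepsilon$, and $|v_0|\le|\zeta|$ throughout.

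Next, a quarter period at frequency $\Omega$ followed by a quarter period at frequency $\gamma\Omega$ acts as
$$(a,b)\mapsto(b/\Omega,\,-\Omega a)\mapsto(-a/\gamma,\,-\gamma b).\tag{10}$$
Apply (10) $m$ times, with $\gamma=2$ and $\Omega=2^m,2^{m-1},\dots,2$. Before the step with frequency $\Omega$, one has $|a|\le\varepsilon^2|\zeta|\le|\zeta|/\Omega^2$ and $|b|\le|\zeta|/\Omega$. It follows that $|a|$, $|b|$, and $|v_0|$ are at most $4\sqrt2\,|\zeta|$ during that step. This gives a bound of the form (6).

The duration of the phase tends to $3\pi/4$, and the chains receive no injection. By (9), for $\varphi=n=0$ the phase ends with
$$(a,b)=(0,\,|\zeta_*|\chi)+o(1).$$

*Writing.* The gains of this phase are bounded and independent of $\varepsilon$. A bound of the form (6) is therefore automatic, and the limit of the transition map is obtained by setting $\varepsilon=0$. Two operations are used.

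- A *multiplication* consists of one or two steps (10), with $\Omega$ chosen so that it lasts one time unit. It maps $(0,b)$ to $(0,\beta b)$ for any prescribed $\beta\ne0$.
- A *transfer* uses $\kappa_0=0$ and $\kappa_j=\alpha/\delta$ for a time $\delta$. For $\alpha=\ln2$, its limit as $\delta\to0$ halves $b$, leaves $a$ unchanged, and subtracts $\mathbf e_rb/2$ from $X_j$. For $\alpha=1/\delta$, its limit sets $b$ to zero, leaves $a$ unchanged, and subtracts $\mathbf e_rb$.

Alternate $r$ multiplications with $r$ transfers, of which only the last has $\alpha=1/\delta$. In the limit $\delta\to0$, the chain receives jumps $-\beta_i\chi\mathbf e_r$ at $r$ distinct times, where $\beta_1,\dots,\beta_r$ are arbitrary nonzero numbers. The register ends at $(a,b)=0$.

*Contraction.* A *round* consists of one visit to each channel. Let $\Phi$ be the limit of its transition matrix, first as $\varepsilon\to0$ and then as $\delta\to0$. The limiting duration is $\mathcal T=k(1+3\pi/4+r)$. The range of $\Phi$ lies in the subspace $a=b=0$. On this subspace, $\Phi$ is block diagonal with blocks
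$$e^{\mathcal TS}-\ell_j\mathbf e_1^Te^{\tau_jS},\qquad\ell_j=\sum_{i=1}^r\beta_{ji}\,e^{(\mathcal T-\tau_{ji})S}\mathbf e_r,\tag{11}$$
where $\tau_j$ is the sampling time of channel $j$ and $\tau_{ji}$ are its jump times.

The $r$ vectors in the sum are independent by the Vandermonde determinant, so $\ell_j$ ranges over a dense subset of $\mathbb R^r$. The pair $(e^{\mathcal TS},\mathbf e_1^Te^{\tau_jS})$ is observable, because a polynomial of degree below $r$ is determined by $r$ samples. The vectors $\ell_j$ for which the block has spectral radius below one therefore form a nonempty open set. Choose the $\beta_{ji}$ accordingly.

Finally, choose $J$ with $\|\Phi^J\|<2^{-r-2}$, then fix a small $\delta$, and then a small $\varepsilon_0$. A sequence of $J$ rounds satisfies (7). It has a fixed number of phases, so it also satisfies (6). $\square$

The schedule of Lemma 3 is called a *cycle*. Repeating it with decreasing $h$ gives the differentiator.

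**Theorem 1.** Let $k\ge1$, $r\ge2$, and $L,R,\lambda>0$. There are $\rho,c,\eta_0>0$ such that, for each $\bar\eta\in[0,\eta_0]$, some dither has the following property. If the initial states of (4) and the values $f_j^{(i)}(0)$, $i<r$, are bounded by $R$, then every solution satisfies
$$|\hat f_j^{(i)}(t)-f_j^{(i)}(t)|\le c\big(e^{-\lambda t}+\bar\eta^{1/r}\big)^{r-i},\qquad0\le i<r.\tag{12}$$

**Proof.** Choose a power of two $h_0\le\min(1,\varepsilon_0)$ with $e^{\lambda c_0h_0}\le2$, and put $\eta_0=h_0^r$. Start with $h=h_0$. When a cycle ends at time $t$, halve $h$ if
$$h>h_0e^{-\lambda t}\quad\text{and}\quad(h/2)^r\ge\bar\eta,$$
and keep it otherwise. This schedule does not depend on the signals. By induction,
$$\tfrac12h_0e^{-\lambda t}\le h\le2h_0e^{-\lambda t}+2\bar\eta^{1/r},\qquad h^r\ge\bar\eta.\tag{13}$$
In particular, the cycles do not accumulate in finite time, and $\|n\|_\infty\le1$.

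Let $R_0\ge2^{r+1}\big(c_0(L+1)+1\big)$ be a bound on the initial value of $|Z|$, and set $\rho=c_0(R_0+L+1)$. Consider a cycle that starts with $|Z|\le R_0$. By (6), the linear loop satisfies $|Z|+|v|\le\rho$. By (6), (7), and superposition, it ends with $|Z|\le2^{-r-1}R_0+c_0(L+1)$.

Lemma 2 provides a dither on this cycle for which every relay solution is within distance one of such a linear solution, in the scaled variables. The relay solution therefore satisfies $|Z|\le\rho+1$ and ends with $|Z|\le2^{-r}R_0$. Halving $h$ multiplies $|Z|$ by at most $2^r$, so the next cycle also starts with $|Z|\le R_0$.

Hence $|e_j^{(i)}|\le(\rho+1)h^{r-i}$ at all times, and (13) gives (12). $\square$

For $r=2$, the dither can be dispensed with by using the extra relay as a common damper. Consider
$$\begin{aligned}\dot{\hat f}_j&=\hat g_j-2^jw,\qquad\dot{\hat g}_j=-\rho\nu_j,\quad&\nu_j&\in\operatorname{Sign}(\hat f_j-f_j),\\ \dot w&=\rho\Big(\sum_{j=1}^k2^j\nu_j-\nu_0\Big),&\nu_0&\in\operatorname{Sign}(w).\end{aligned}\tag{14}$$

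**Theorem 2.** There is $\rho_k$ such that, if $|\ddot f_j|\le L$ and $\rho\ge\rho_kL>0$, every solution of (14), from any initial state, satisfies $\hat f_j=f_j$ and $\hat g_j=\dot f_j$ after a finite time.

**Proof.** Put $e_j=(\hat f_j-f_j)/\rho$, $b_j=(\hat g_j-\dot f_j)/\rho$, $a=w/\rho$, and $\varphi_j=\ddot f_j/\rho$. The function
$$V=\sum_j\big(|e_j|+\tfrac12b_j^2\big)+\tfrac12a^2$$
satisfies $\dot V=-|a|-\sum_jb_j\varphi_j$ almost everywhere.

First let $\varphi=0$, and suppose that $V(1)=V(0)=1$. Then $a=0$ on $[0,1]$, and each energy $|e_j|+b_j^2/2$ is constant. If this energy is positive, the zeros of $e_j$ are simple and $\nu_j=\pm1$ almost everywhere. If it is zero, then $\nu_j=-\dot b_j=0$. At least one energy is positive, so $|\sum_j2^j\nu_j|\ge2$ almost everywhere. This contradicts $\dot a=0$ and $|\nu_0|\le1$. Thus $V(0)=1$ implies $V(1)<1$.

The rest is the usual homogeneity argument [17]. By compactness of the set of solutions, there are $\gamma\in(0,1)$ and $\rho_k$ such that $V(0)=1$ and $\|\varphi\|_\infty\le1/\rho_k$ imply $V(1)\le\gamma^2$. The error system is invariant under $(t,e,b,a)\mapsto(\beta t,\beta^2e,\beta b,\beta a)$ for $\beta>0$. Hence
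$$V\big(t+\sqrt{V(t)}\big)\le\gamma^2V(t).$$
By iteration, $V$ reaches zero within time $\sqrt{V(t)}/(1-\gamma)$ after any $t$.

If $V(t_0)=0$ and $V>0$ on $(t_0,t_1]$, this bound applied at $t$ close to $t_0$ gives a zero before $t_1$, which is a contradiction. So $V$ remains zero. $\square$

### B. Performance Investigation

It is now shown that the extra relay cannot be replaced by any amount of linear filtering or dither. No condition on the invariant zeros is needed here.

**Theorem 3.** Let $k=q-\operatorname{rank}(CD)\ge1$ and $R,\bar\xi>0$. For every bank of size $N\le k$, there are a fault with $|\xi|\le\bar\xi$ and a solution with $|x(0)|,|z(0)|\le R$ along which $\hat x-x$ does not tend to zero.

**Proof.** Take $u=0$ and restrict the fault to $\ker(CD)$, using an orthonormal basis. It may thus be assumed that $q=k$ and $CD=0$. Let $D^+$ be a left inverse of $D$, and put $e=D^+(\hat x-x)$. With $X=(x,z)$, the plant and the bank form a system
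$$\dot X=\mathcal AX+\mathcal D\xi+\mathcal B\nu,\qquad\sigma=\mathcal CX+d,\qquad e=EX.$$
Since $CD=0$,
$$\mathcal{CD}=0,\qquad E\mathcal D=-I.$$
Put $\Theta=E\mathcal B\in\mathbb R^{k\times N}$. Suppose, for a contradiction, that $e\to0$ along all solutions with the stated bounds.

*Step 1: a uniform bound.* For each $\delta>0$, there is a solution on some $[0,t_0]$ all of whose continuations satisfy $|e(t)|\le\delta$ for $t\ge t_0$. Otherwise, every solution on a finite interval could be continued to a time at which $|e|>\delta$. Repeating this, with a unit of time inserted between repetitions, would give a solution that does not converge.

Steps 2 and 3 use only such continuations. The difference of two of them starts from zero and is driven by bounded inputs. The constants below are therefore independent of $\delta$, $t_0$, and $X(t_0)$.

In particular, suppose that two continuations agree up to some time, and then use the constant faults $\pm\xi_0$ for a time $\ell\le1$. At the end of this window, their difference satisfies
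$$\Delta e=-2\ell\xi_0+\Theta\int\Delta\nu\,dt+O(\ell^2),\qquad|\Delta e|\le2\delta.\tag{15}$$

*Step 2: $\Theta$ is invertible.* If $\Theta$ is not onto, choose an admissible $\xi_0\ne0$ orthogonal to its range. Then (15) gives $2\ell|\xi_0|-c\ell^2\le2\delta$. This fails when $\ell$, and then $\delta$, is small. Hence $N=k$ and $\Theta$ is invertible.

*Step 3: $\mathcal{CB}=0$.* Put $\Pi=I-\mathcal B\Theta^{-1}E$ and $Y=\Pi X=X-\mathcal B\Theta^{-1}e$. Since $\Pi\mathcal B=0$,
$$\dot Y=\Pi\mathcal AY+\Pi\mathcal D\xi+\Pi\mathcal{AB}\Theta^{-1}e,\qquad\mathcal C\Pi\mathcal D=\mathcal{CB}\Theta^{-1}.\tag{16}$$
Suppose that $\mathcal C^l\mathcal B\ne0$ for some block $l$. By (16), there are an admissible constant fault $\xi_1$ and a time $t_1>0$ with
$$\gamma:=\Big|\mathcal C^l\int_0^{t_1}e^{\Pi\mathcal At}\,\Pi\mathcal D\xi_1\,dt\Big|>0.$$
For $j=1,\dots,J$, take a continuation with fault $(j/J)\xi_1$ on $[t_0,t_0+t_1]$. By (16), the final values of $\sigma^l$ are pairwise at least $\gamma/J-c\delta$ apart.

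Choose an admissible $\xi_0$ with $(\Theta^{-1}\xi_0)^l\ne0$. Extend each of the $J$ solutions for a time $\ell$ with the faults $\pm\xi_0$, and call the resulting switching functions $\sigma^l_{j,\pm}$. If $\ell$ and $\delta$ are small enough for the given $J$, then throughout this window
$$|\sigma^l_{j,+}-\sigma^l_{j',+}|\ge\frac\gamma{2J}\quad(j\ne j'),\qquad|\sigma^l_{j,+}-\sigma^l_{j,-}|\le c\ell<\frac\gamma{4J}.$$
At each time, all but at most one index $j$ therefore satisfy $|\sigma^l_{j,+}|\ge\gamma/(4J)$, whatever the dither is. For these indices, $|\nu^l_{j,+}-\nu^l_{j,-}|\le c\ell J$. Averaging over $j$ gives an index with
$$\int|\Delta\nu^l|\,dt\le\ell\,(2/J+c\ell J).$$
Multiplying (15) by $\Theta^{-1}$ and taking block $l$ yields
$$2\,|(\Theta^{-1}\xi_0)^l|\le2/J+c\ell J+c\delta/\ell.$$
This fails when $J$ is large, then $\ell$ is small, and then $\delta$ is small. Hence $\mathcal{CB}=0$.

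*Step 4: a volume argument.* Apply the admissible feedback fault
$$\xi=-\bar\xi\,e/\sqrt{\delta^2+|e|^2},$$
with $\delta$ chosen below. Replace each injection by $\sigma^l/\sqrt{\vartheta^2+|\sigma^l|^2}$, where $\vartheta>0$. The resulting vector field is smooth and globally Lipschitz in $X$.

Because $\mathcal{CB}=0$, the injections contribute nothing to its divergence. Because $E\mathcal D=-I$, the fault contributes at least $\bar\xi\delta^2(\delta^2+|e|^2)^{-3/2}$. This quantity is always positive, and it exceeds $\bar\xi/(3\delta)$ when $|e|<\delta$.

Let $X(0)$ be uniformly distributed in the ball of radius $R$. All solutions satisfy $|X(t)|\le ce^{(\|\mathcal A\|+1)t}$. Put
$$\Lambda=(\|\mathcal A\|+1)\dim X+|\operatorname{tr}\mathcal A|,\qquad\delta=\frac{\bar\xi}{3(\Lambda+1)}.$$
For $t_2<t_3$, Liouville's formula gives
$$\Pr\big(|e|<\delta\text{ on }[t_2,t_3]\big)\le c\,e^{\Lambda t_3-(\Lambda+1)(t_3-t_2)},\tag{17}$$
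where $c$ does not depend on $\vartheta$.

The paths lie in a set that is compact for locally uniform convergence. Their laws therefore have a weak limit along a sequence $\vartheta\to0$. Every path in its support is a limit of smoothed solutions, and so solves the original inclusion with an admissible fault.

The event in (17) is open, so the bound also holds for the limit law. Letting $t_3\to\infty$ shows that $|e|<\delta$ on $[t_2,\infty)$ has probability zero for every integer $t_2$. Almost every path thus fails to satisfy $e\to0$, which is the desired contradiction. $\square$

Theorem 3 concerns the full class of bounded faults. If further derivatives of the unknown input are bounded, one sign term per channel can suffice for velocity estimation [18].

### C. State and Fault Reconstruction

The preceding results combine into the main theorem.

**Theorem 4.** Let $\lambda>0$, and suppose that all invariant zeros of (1) lie in $\operatorname{Re}s<-\lambda$. Then, for all $R,\bar\xi>0$,
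$$N_x=\begin{cases}0,&k=0,\\k+1,&k\ge1,\end{cases}\qquad\qquad N_\xi=q+1.$$
Moreover:

(a) These sizes are attained with scalar relays and with errors at most $ce^{-\lambda t}$.

(b) Suppose that $y$ is corrupted by measurable noise with a known and sufficiently small bound $\bar\eta$. After a change of the dither alone, the state error is at most $c(e^{-\lambda t}+\bar\eta^{1/r})$, and the fault error is at most $c(e^{-\lambda t}+\bar\eta^{1/(r+1)})$.

(c) In the noise-free case, if $r\le2$, then $N_x$ is also attained by a bank without dither that converges from all initial states. The same holds for $N_\xi$ if $\operatorname{rank}(CD)=q$.

**Proof.** The lower bound on $N_x$ is Theorem 3.

For the upper bound, note that unobservable eigenvalues are invariant zeros. Hence some $G_l$ places the spectrum of $A_0=A-G_lC$ in $\operatorname{Re}s<-\lambda$. Let
$$\dot{\hat x}_0=A\hat x_0+Bu+G_l\tilde y,\qquad\tilde y=y-C\hat x_0.$$
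The transfer matrix from $\xi$ to $\tilde y$ is $T=C(sI-A_0)^{-1}D$. Output injection preserves invariant zeros, so Lemma 1 applies.

Since $T$ is strictly proper, all $r_i\ge1$. Multiplying (3) by $s$ and letting $s\to\infty$ shows that exactly $\operatorname{rank}(CD)$ of the $r_i$ equal one. Also, $T$ differs from $C(sI-A)^{-1}D$ by a left factor that tends to $I$ at infinity, so $\max_ir_i=r$.

The following identities hold up to free responses of the filters and of $A_0$. These responses and their derivatives are $O(e^{-\lambda t})$, uniformly over bounded initial states. Put $g=(s+\mu)^{-1}U_2\xi$. Then
$$x-\hat x_0=Hg,\qquad H=(s+\mu)(sI-A_0)^{-1}DU_2^{-1}\in\mathcal R^{n\times q}.$$
If $r_i=1$, then $g_i=(U_1\tilde y)_i$ is available from a proper filter. For each of the other $k$ indices, form
$$f_i=(s+\mu)^{r_i-r}(U_1\tilde y)_i=(s+\mu)^{-r}(U_2\xi)_i.$$
This signal has a known bound on its derivatives up to order $r$, and $g_i=(d/dt+\mu)^{r-1}f_i$.

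Theorem 1 estimates these $k$ components of $g$ with $k+1$ relays and with error $O(e^{-\lambda t})$. If $k=0$, no relay is needed. The estimate $\hat x=\hat x_0+H\hat g$ has the form required by Definition 1 and satisfies (a). Measurement noise passes through the stable proper filters with bounded gain, so (12) also gives (b).

If $r=2$, use (14) instead. The signals $\ddot f_i$ are eventually bounded by a constant that does not depend on the initial states, so Theorem 2 gives (c).

For fault reconstruction, regard $(x,\xi)$ as the state and $\dot\xi$ as the unknown input. The augmented plant has the same invariant zeros and relative degree $r+1$. Its input matrix $[0\;\;I]^T$ is annihilated by its output matrix $[C\;\;0]$, so all $q$ directions are unmatched. The upper bounds just proved apply with $q$ in place of $k$ and $r+1$ in place of $r$.

Finally, the proof of Theorem 3 used only the convergence of $e$. For the augmented plant, the left inverse $[0\;\;I]$ gives $e=\hat\xi-\xi$. Hence $N_\xi\ge q+1$. $\square$

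**Remark 1.** Using the least number of relays costs nothing in the exponents. An invariant zero $s_0$ gives a trajectory of size $e^{t\operatorname{Re}s_0}$ with zero output, so no estimator has a faster exponential rate than $|\operatorname{Re}s_0|$. For the noise exponent, take a sinusoidal fault of frequency $\omega$ in the weakest singular direction. It produces a state of order $1/\omega$ and an output of order $\omega^{-r}$. For $\omega$ of order $\bar\eta^{-1/r}$, noise can cancel this output, so every estimator has a worst-case state error of order at least $\bar\eta^{1/r}$. The augmented plant gives the corresponding statement for the fault.

**Remark 2.** The observers of Theorem 4 can be written as coupled copies of the plant, as in [5]. Choose a vector $b_0$ with $Cb_0\ne0$, and store each additional scalar state $z_i$ as $\hat x_i=\hat x_0+b_0z_i$. Then $z_i$ is a linear function of $C\hat x_i-C\hat x_0$. Each $\hat x_i$ therefore obeys the plant model, with constant-gain injections of the output errors and of the relay outputs.

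## IV. Illustrative Example

The circuit studied in [5] is
$$\dot x_1=-x_2-\xi,\quad\dot x_2=x_1+0.7x_2,\quad\dot x_3=-10x_4+10\xi,\quad\dot x_4=1.5x_3,$$
where the scalar $\xi$ is treated as an unknown input. The counts below follow from Theorem 4, and no simulation is involved.

For the outputs of [5], $y=(x_1,\,x_2+x_4)$, one has $CD\ne0$. Zero output forces $\xi=x_4=-x_2$ and $1.5x_3=-0.7x_2$. Then $\dot x_3=0$ and $\dot x_2=0.7x_2$, so $x=0$. There are thus no invariant zeros.

If only $y=(x_2,x_4)$ is measured, then $CD=0$ and the design of [5] does not apply. Zero output again forces $x=0$.

| Outputs | $k$ | $r$ | $N_x$ | $N_\xi$ |
|---|---|---|---|---|
| $(x_1,\,x_2+x_4)$ | 0 | 1 | 0 | 2, attained by (14) |
| $(x_2,\,x_4)$ | 1 | 2 | 2, attained by (14) | 2, attained by (4) |

In both cases, every exponential rate is attainable.

## V. Conclusions

The least size of a bank of dithered SMOs was determined for every linear plant with stable invariant zeros. Reconstructing $q$ faults with a given derivative bound takes exactly $q+1$ relays. State estimation with $k\ge1$ unmatched bounded faults takes exactly $k+1$. Neither number depends on the relative degree. With one relay fewer, the injections are forced to preserve volume in the state space, and a bounded fault then prevents convergence.

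The general construction is an existence result. It assumes ideal relays and a known bound on the initial states, and exact convergence uses a dither of unbounded frequency. The design (14) needs neither the dither nor the initial bound. The least size without dither remains open for state estimation with $r\ge3$ and for fault reconstruction with $r\ge2$.
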